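# Pairing Ritz Values with Eigenvalues: Residual Bounds in All Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

When a Hermitian $n\times n$ matrix $A$ is too large to be diagonalized, some of its eigenvalues can be approximated from a subspace $H$ of dimension $p<n$. If the columns of $Y$ are an orthonormal basis for $H$, the approximations are the eigenvalues $\mu_1\le\dots\le\mu_p$ of $B=Y^*AY$, called Ritz values. Their accuracy must usually be judged from the residual
$$R=AY-YB,$$
since little is known about the rest of the spectrum. We denote the singular values of $R$ by $s_1\ge\dots\ge s_p$.

In [10, Theorem 3.1], J. S. Vandergraft showed that each Ritz value is within $V_A(H)=\|R\|_F$ of an eigenvalue of $A$. Kahan's theorem [4] gives more: the Ritz values can be paired with $p$ of the eigenvalues, counted with multiplicity, so that the errors $d_1,\dots,d_p$ are at most $s_1$. There is also a pairing with $(\sum d_i^2)^{1/2}\le\|R\|_F$. (See [3] and [9, Section IV.4].)

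For a general unitarily invariant norm, the best estimate known to us is that of Stewart and Sun [9, Section IV.4]:
$$|||\operatorname{diag}(d_i)|||\le|||RY^*+YR^*|||\le 2\,|||R||| . \tag{1.1}$$
Later refinements need further information. Zhang and Li [11], extending [7], multiply the middle term by a factor which depends on the gap between the spectra of the two diagonal blocks of $A$; this factor is 1 when the gap vanishes. The majorization bounds of [8] involve the angles between $H$ and an invariant subspace, or a separation hypothesis.

In this paper, we reduce the constant 2 without any such information. For every Hermitian $A$ and every $H$, there is one pairing for which
$$\max_i d_i\le s_1\qquad\text{and}\qquad|||\operatorname{diag}(d_i)|||\le\gamma\,|||R|||,\quad \gamma=\sqrt{8(1-\ln2)}=1.566\ldots, \tag{1.2}$$
in all unitarily invariant norms at once. The first inequality retains the theorems of Vandergraft and Kahan. We also construct a random pairing such that
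$$\mathbf E\sum_i\varphi(d_i)\le\sum_i\varphi(\sqrt2\,s_i) \tag{1.3}$$
for every nondecreasing convex $\varphi$ with $\varphi(0)=0$. The constant $\sqrt2$ in (1.3) is best possible. It follows that each Orlicz norm and each Lorentz norm admits the constant $\sqrt2$, with a pairing which may depend on the norm.

Several of our tools are classical. Differences of eigenvalue counting functions are Krein's spectral shift functions, and averaging over a positive perturbation is the spectral averaging of Birman and Solomyak [2]. For $n-p=1$, our Lemma 2.3 reduces to Kerov's relation between the area of a diagram and the variance of its transition measure [6]. Following eigenvalues as an off-diagonal block is switched on, and cutting singular values at a threshold, are standard devices; both appear in [11].

In Section 2, the choice of a pairing is reduced to $n-p$ separate problems on the real line, and an integral inequality is proved which relates these problems to the residual. In Section 3 we derive (1.2). The last section contains the proof of (1.3), and an example which excludes every constant below $\sqrt2$.

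The best constant valid for all unitarily invariant norms thus lies between $\sqrt2$ and $\gamma$. We do not determine it.

## Section 2. Pairings and Profiles

Let $q=n-p$. After completing $Y$ to a unitary matrix, we may write
$$A=\begin{pmatrix}B&C^*\\ C&D\end{pmatrix},\qquad S=(CC^*)^{1/2}.$$
The nonzero eigenvalues of the $q\times q$ matrix $S$ are the nonzero $s_i$. Let $A$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$. We write $n_X(x)$ for the number of eigenvalues of $X$ not exceeding $x$, $|M|$ for the Lebesgue measure of a set $M$, and $x_+=\max(x,0)$.

We use the following facts, which can be found in [1, Chapters III and IV].

- The ordered eigenvalues of a Hermitian matrix are monotone in the matrix, and change by at most the spectral norm of a perturbation (Weyl).
- The eigenvalues of a compression interlace those of the matrix; here $\lambda_i\le\mu_i\le\lambda_{i+q}$ (Cauchy).
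- An inequality $|||X|||\le|||X'|||$ holds in every unitarily invariant norm if it holds for the sum of the $l$ largest singular values, for every $l$ (Fan). Matrices of different sizes are compared after padding with zeros.

**Definition 2.1.** A *pairing* is a choice of indices $1\le j_1<\dots<j_p\le n$. Its *errors* are $d_i=|\lambda_{j_i}-\mu_i|$. If $z_1,\dots,z_q$ are real numbers, arrange the $\mu_i$ and the $z_k$ in one list $\alpha_1\le\dots\le\alpha_n$. The positions of the $\mu_i$ in this list form the pairing *determined by* $z_1,\dots,z_q$. (Ties may be broken arbitrarily.)

Estimate (1.1) results from taking the $z_k$ to be the eigenvalues of $D$. For that choice, the constant 2 cannot be reduced. Indeed, let $B=\operatorname{diag}(-\varepsilon,\varepsilon)$, $D=0$ and $C=(1,1)/\sqrt2$. Then $s_1=1$, $s_2=0$, and
$$d_1+d_2=2\big(\sqrt{1+\varepsilon^2}-\varepsilon\big)\to2\qquad(\varepsilon\downarrow0).$$
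To describe better choices, we need the following notion.

**Definition 2.2.** A *profile* is a function $\delta:\mathbb R\to\mathbb R$ such that $x+\delta(x)$ is bounded and nondecreasing. The *cost* of a point $z$, at threshold $\tau\ge0$, is
$$c_\tau(z)=|\{x<z:\delta(x)<-\tau\}|+|\{x>z:\delta(x)>\tau\}| .$$
Relative to a *base point* $\nu$, we put
$$M_\tau=\{x<\nu:\delta(x)<-\tau\}\cup\{x>\nu:\delta(x)>\tau\}.$$

The sets $M_\tau$ are bounded, and $|M_\tau|=c_\tau(\nu)$. Translates of a profile are profiles, and so is the *reflection* $-\delta(-x)$. Every profile satisfies
$$\delta(x')\ge\delta(x)-(x'-x),\qquad x'\ge x. \tag{2.1}$$

**Lemma 2.1.** Let $\delta$ be a profile. If $x<x'$ and $\delta(x)\ge b>b'\ge\delta(x')$, then $(x,x')$ contains an open interval of length $b-b'$ on which $b'<\delta<b$. Consequently,
$$c_\tau(z)\le\big(c_\sigma(z)-(\tau-\sigma)\big)_+,\qquad 0\le\sigma\le\tau. \tag{2.2}$$

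*Proof:* Let $x_1=\sup\{y\in[x,x']:\delta(y)\ge b\}$. By (2.1), $\delta(y)\ge b-(y-x_1)$ for $y\ge x_1$. Hence $x'\ge x_1+b-b'$, and $(x_1,x_1+b-b')$ is the required interval.

Now suppose $c_\tau(z)>0$ and $\sigma<\tau$. After a reflection, we may assume $\delta(x)>\tau$ for some $x>z$. Since $\delta\to-\infty$ at $+\infty$, there is an interval of length $\tau-\sigma$ to the right of $x$ on which $\sigma<\delta<\tau$. Thus $c_\sigma(z)\ge c_\tau(z)+\tau-\sigma$. ∎

With $A$ and $H$ we associate the $q$ profiles
$$\delta_k(x)=\lambda_{n_B(x)+k}-x,\qquad k=1,\dots,q,$$
whose costs are denoted by $c_{k,\tau}$. The next lemma allows the points $z_k$ to be chosen separately, in any order.

**Lemma 2.2.** The pairing determined by $z_1,\dots,z_q$ satisfies
$$\sum_{i=1}^p(d_i-\tau)_+\le\sum_{k=1}^qc_{k,\tau}(z_k),\qquad\tau\ge0 .$$

*Proof:* The left side is at most
$$\sum_{j=1}^n(|\lambda_j-\alpha_j|-\tau)_+=\int\Big(\#\{j:\alpha_j\le x<\lambda_j-\tau\}+\#\{j:\lambda_j+\tau<x<\alpha_j\}\Big)dx .$$
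Fix $x$ different from all $z_k$. Let $m=\#\{k:z_k<x\}$, and put
$$K_+=\{k:\delta_k(x)>\tau\},\qquad K_-=\{k:\delta_k(x)<-\tau\}.$$
These are a final and an initial segment of $\{1,\dots,q\}$, respectively.

If $\alpha_j\le x<\lambda_j-\tau$, then $j\le n_B(x)+m$, and interlacing gives $j>n_B(x)$. Thus $j-n_B(x)\in K_+\cap[1,m]$. The number of such $j$ is at most
$$(\#K_++m-q)_+\le\#\{k\in K_+:z_k<x\}.$$
If $\lambda_j+\tau<x<\alpha_j$, then $j>n_B(x)+m$, and interlacing gives $j\le n_B(x)+q$. Thus $j-n_B(x)\in K_-\cap(m,q]$. The number of such $j$ is at most
$$(\#K_--m)_+\le\#\{k\in K_-:z_k>x\}.$$
Integrating these two bounds proves the lemma. ∎

We next relate the profiles to the residual. Let $W$ be a positive definite $q\times q$ matrix, and let $\nu_k(t)$ be the $k$-th smallest eigenvalue of $D+tW$. Each $\nu_k$ is an increasing homeomorphism of $\mathbb R$; let $u_k$ be its inverse. All the $\nu_k$ move in the same direction, so
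$$\sum_{k=1}^q|\nu_k(t)-\nu_k(0)|=|t|\operatorname{tr}W . \tag{2.3}$$
We give $\delta_k$ the base point $\nu_k(0)$, which does not depend on $W$, and denote the resulting sets by $M_{k,\tau}$.

**Lemma 2.3.** For every positive definite $W$ and every $\sigma\ge0$,
$$\sum_{k=1}^q\int_{M_{k,\sigma}}|u_k(x)|\,dx\le\operatorname{tr}\big[W^{-1}(S-\sigma I)_+^2\big]. \tag{2.4}$$

*Proof:* Replace each singular value $s$ of $C$ by $(s-\sigma)_+$, keeping the singular vectors, $B$ and $D$. This changes each $\lambda_j$, and hence each $\delta_k$, by at most $\sigma$. The old set $M_{k,\sigma}$ is therefore contained in the new set $M_{k,0}$. Since $u_k$ is unchanged, it suffices to treat $\sigma=0$.

Let $A(\kappa)$ be $A$ with $C$ replaced by $\kappa C$. By Rellich's theorem [5, Section II.6], $A(\kappa)$ has eigenvalues $\ell_j(\kappa)$ and orthonormal eigenvectors $X_j(\kappa)=\binom{f_j}{g_j}$ which are real analytic in $\kappa\in\mathbb R$. For $\kappa>0$,
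$$(\ell_j-B)f_j=\kappa C^*g_j,\qquad(\ell_j-D)g_j=\kappa Cf_j,\qquad\ell_j'=2g_j^*Cf_j . \tag{2.5}$$
(The second equation shows that $g_j^*Cf_j$ is real.)

Fix $x$ which is neither an eigenvalue of $A(0)$ or $A(1)$, nor a critical value of any $\ell_j$ on $[0,1]$. This excludes finitely many $x$. A *crossing* is a pair $(j,\kappa)$ with $0<\kappa<1$ and $\ell_j(\kappa)=x$. The number of crossings with $\ell_j'>0$, minus the number with $\ell_j'<0$, is
$$m=n_B(x)+n_D(x)-n_A(x).$$

Consider two different crossings, with data $\kappa,f,g$ and $\tilde\kappa,\tilde f,\tilde g$. Put $\xi=g^*C\tilde f$ and $\eta=f^*C^*\tilde g$. By (2.5),
$$g^*(x-D)\tilde g=\tilde\kappa\xi=\kappa\eta,\qquad f^*(x-B)\tilde f=\tilde\kappa\eta=\kappa\xi .$$
If $\kappa\ne\tilde\kappa$, these equations force $\xi=0$. If $\kappa=\tilde\kappa$, they give $\xi=\eta$. In that case the eigenvectors $X,\tilde X$ are orthogonal and have the same eigenvalue, so differentiating the eigenvalue equation gives $0=X^*A'(\kappa)\tilde X=\xi+\eta$. In both cases $g^*(x-D)\tilde g=0$.

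To each crossing we attach the vector
$$v=\frac{W^{-1/2}(x-D)g}{|g^*(x-D)g|^{1/2}},\qquad\text{for which}\quad\|v\|^2=\frac{2\kappa\,f^*C^*W^{-1}Cf}{|\ell'|}. \tag{2.6}$$
Let $F=W^{-1/2}(x-D)W^{-1/2}$. Then $v^*F^{-1}v=\operatorname{sign}\ell'$, and $v^*F^{-1}\tilde v=0$ for different crossings.

By Sylvester's law of inertia, $u_k(x)$ is the $k$-th largest eigenvalue of $F$, and $F$ has $n_D(x)$ positive eigenvalues. Also, $\delta_k(x)>0$ exactly when $k>n_D(x)-m$.

Suppose $m>0$. Then $x\in M_{k,0}$ exactly when $n_D(x)-m<k\le n_D(x)$. The corresponding $u_k(x)$ are the $m$ smallest positive eigenvalues of $F$.

Let the columns of $V$ be the vectors (2.6) of $m$ crossings with $\ell'>0$, so that $V^*F^{-1}V=I$. Write $V=QP$, where $Q^*Q=I$ and $P$ is positive definite. Then $Q^*F^{-1}Q=P^{-2}$. By interlacing, the $i$-th smallest eigenvalue of $P^2=V^*V$ is at least the $i$-th smallest positive eigenvalue of $F$. Summing over $i$ gives
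$$\sum_{k:\ x\in M_{k,0}}|u_k(x)|\le\sum_{\text{crossings at }x}\|v\|^2 . \tag{2.7}$$
For $m<0$, the same argument applies to $-F$ and the crossings with $\ell'<0$. For $m=0$, the left side of (2.7) is zero.

Finally, integrate (2.7), and substitute $x=\ell_j(\kappa)$ on each interval where $\ell_j$ is strictly monotone. By (2.6), the result is at most
$$\sum_{j=1}^n\int_0^12\kappa\,f_j^*C^*W^{-1}Cf_j\,d\kappa=\operatorname{tr}(C^*W^{-1}C)=\operatorname{tr}(W^{-1}S^2),$$
because $\sum_jf_jf_j^*=I$. ∎

## Section 3. Error Estimates

A bound in all unitarily invariant norms requires points $z_k$ whose costs are small at every threshold. We obtain them by minimizing a weighted cost which does not involve the threshold.

Put $a=1-\ln2$, so that $\gamma=\sqrt{8a}$, and let
$$e(t)=(1-|t|)_+,\qquad\psi(t)=\frac{e(t)}{1+e(t)} .$$
Then $0\le\psi\le\frac12$, and
$$e(1-\psi)=\psi,\qquad\psi(t)+|t|\ge1-e(t)\psi(t)\ge\tfrac12 . \tag{3.1}$$
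Let $T$ be a random variable with density $(2-|t|)^{-2}$ on $[-1,1]$. It is symmetric, $\mathbf P\{T>t\}=\psi(t)$ for $t\ge0$, and $\mathbf E\,T_+=a$.

We write $J(z)$ for the open interval between $0$ and $z$. If $\nu$ is an increasing homeomorphism of $\mathbb R$ with $\nu(0)=0$ and inverse $u$, then $\mathbf P\{x\in J(\nu(T))\}=\psi(u(x))$ for $x\ne0$. Moreover,
$$\int_0^\infty\psi(u(x))\,dx=\mathbf E\,\nu(T_+),\qquad\int_0^\infty e(u(x))\,dx=\int_0^1\nu(t)\,dt, \tag{3.2}$$
with corresponding formulas on the negative half-line.

The following lemma concerns a single profile, and its subscripts refer to thresholds.

**Lemma 3.1.** Let $\delta$ be a profile with base point $0$, and suppose $|M_L|=0$, where $L>0$. For $0\le\sigma<L$, let $\nu_\sigma$ be an increasing homeomorphism of $\mathbb R$, with inverse $u_\sigma$, such that
$$|\nu_\sigma(t)|\le\tfrac32(L-\sigma)|t|,\qquad|\nu_\sigma(t)|\le|\nu_0(t)|\le|\nu_\sigma(t)|+\tfrac32\sigma|t| . \tag{3.3}$$
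Then there is a point $z$ with $c_L(z)=0$ and
$$c_{\gamma\sigma}(z)\le\mathbf E|\nu_\sigma(T)|+\int_{M_\sigma}|u_\sigma(x)|\,dx,\qquad0\le\sigma<L . \tag{3.4}$$

*Proof:* Put $\chi(x)=e(u_0(x))$. By (3.2) and (3.3), the integral of $\chi$ over either half-line is at most $3L/4$. Define
$$G(z)=|J(z)\setminus M_0|-\int_{J(z)\cap M_0}\chi(x)\,dx .$$
This function is continuous, and tends to $+\infty$ with $|z|$.

Call $\delta$ *blocked on the right* if there is an $x_0\ge0$ such that $\delta(x_0)<-L$ and $\delta<0$ on $[0,x_0]$. Call it *blocked on the left* if its reflection is blocked on the right. Reflection preserves the hypotheses, provided $\nu_\sigma(t)$ is replaced by $-\nu_\sigma(-t)$. There are two cases.

(i) If $\delta$ is blocked on neither side, let $z$ minimize $G$ on $\mathbb R$. After a reflection, we may assume $z\le0$.

(ii) Otherwise we may assume that $\delta$ is blocked on the right. Let $y=\sup\{x<0:\delta(x)\ge0\}$. By (2.1), $\delta(y)\ge0$. Thus $y<0$, and $\delta<0$ on $(y,x_0]$. Let $z$ minimize $G$ on $(-\infty,y]$.

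We first show that $c_L(z)=0$. We have $G(0)=0$, and in case (ii) $G(y)\le0$. Hence $G(z)\le0$ in both cases, which gives
$$|J(z)\setminus M_0|\le3L/4 .$$
Suppose $\delta(x)>L$ for some $x\in J(z)$. There is an $x'\in(x,0]$ with $\delta(x')\le0$: in case (i) because $\delta$ is not blocked on the left, and in case (ii) because $\delta(0)<0$. By Lemma 2.1, $J(z)$ contains an interval of length $L$ on which $\delta>0$. This interval is disjoint from $M_0$, a contradiction. Therefore $c_L(z)\le|M_L|=0$.

Now fix $\sigma$. We compare $z$ with a random point $Z$. In case (i), let $Z=\nu_0(T)$ for $T<0$, and $Z=\nu_\sigma(T)$ for $T\ge0$. In case (ii), let $Z=\min\{y,\nu_0(T)\}$. In both cases $G(z)\le\mathbf E\,G(Z)$. With $\rho(x)=\mathbf P\{x\in J(Z)\}$, it follows that
$$\begin{aligned}c_\sigma(z)&\le|M_\sigma\setminus J(z)|+|J(z)\setminus M_0|\\&\le|M_\sigma\setminus J(z)|+\int_{J(z)\cap M_0}\chi+\mathbf E\,G(Z)=\int h,\end{aligned}$$
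where
$$h=\begin{cases}\rho&\text{off }M_0,\\ \chi(1-\rho)&\text{on }M_0\cap J(z),\\ 1_{M_\sigma}-\chi\rho&\text{on }M_0\setminus J(z).\end{cases}$$
Let $v=u_0$ on the negative half-line, and $v=u_\sigma$ on the positive half-line. By (3.3), $|u_0|\le|v|\le|u_\sigma|$. We claim that
$$\int h\le\int\bar h,\qquad\text{where}\quad\bar h=\psi(v)+|v|\,1_{M_\sigma}. \tag{3.5}$$

We have $\chi\ge e(v)$, with equality on $J(z)$. Hence (3.1) gives $h\le\bar h$ at every point where $\rho=\psi(v)$. In case (i) this covers all $x\ne0$, and (3.5) follows.

In case (ii) it covers all $x<y$. On $(y,0)\subset M_0\cap J(z)$ we have $\rho=1$. On $(0,x_0)$, which is disjoint from $M_0$, we have $\rho=0$. Thus $h=0$ almost everywhere on $(y,x_0)$.

Put $\psi_0=\psi(u_\sigma(x_0))$. By Lemma 2.1, $(y,x_0)$ contains an interval of length $L-\sigma$ on which $\delta<-\sigma$. Its negative points belong to $M_\sigma$, so that $\bar h\ge\frac12\ge\psi_0$ there. At its positive points, $\bar h\ge\psi_0$ by monotonicity. Therefore
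$$\int_y^{x_0}(\bar h-h)\ge\psi_0(L-\sigma).$$
For $x>x_0$ we have $h=1_{M_\sigma}$, and (3.1) gives $h-\bar h\le e(u_\sigma)\psi(u_\sigma)\le\psi_0\,e(u_\sigma)$. By (3.2) and (3.3),
$$\int_{x_0}^\infty(h-\bar h)\le\tfrac34\psi_0(L-\sigma).$$
This proves (3.5) in case (ii).

Finally, $v$ differs from $u_\sigma$ on only one half-line. Using (3.2) and (3.3) once more, we obtain
$$c_\sigma(z)\le\int\bar h\le\mathbf E|\nu_\sigma(T)|+\tfrac32a\sigma+\int_{M_\sigma}|u_\sigma| .$$
Since $\frac32a<\frac12<\gamma-1$, inequality (2.2) with $\tau=\gamma\sigma$ gives (3.4). ∎

Combining the lemmas gives our main estimate.

**Theorem 3.1.** Let $A$ be an $n\times n$ Hermitian matrix, and let $H$ be a subspace of dimension $p<n$. There is a pairing whose errors, arranged as $d_1^\downarrow\ge\dots\ge d_p^\downarrow$, satisfy $d_1^\downarrow\le s_1$ and
$$\sum_{i=1}^ld_i^\downarrow\le\sqrt{8(1-\ln2)}\,\sum_{i=1}^ls_i,\qquad l=1,\dots,p. \tag{3.6}$$
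For this pairing, $|||\operatorname{diag}(d_i)|||\le\gamma\,|||R|||$ in every unitarily invariant norm.

*Proof:* If $R=0$, the Ritz values are eigenvalues. Otherwise let $L=s_1$, $w=2/\gamma=1.276\ldots$, and $0<\varepsilon<1/5$. Define
$$W_\sigma=w(S-\sigma I)_++\varepsilon(L-\sigma)I,\qquad0\le\sigma<L .$$
Then $0<W_\sigma\le\frac32(L-\sigma)I$ and $0\le W_0-W_\sigma\le\frac32\sigma I$. By Weyl's inequalities, for each $k$ the functions $\nu_k(t)-\nu_k(0)$ formed with $W=W_\sigma$ satisfy (3.3). Lemma 2.3 with $\sigma=L$ shows that $|M_{k,L}|=0$.

Apply Lemma 3.1 to each $\delta_k$, after translating its base point to the origin, and take the pairing determined by the resulting points $z_k$. Lemma 2.2 with $\tau=L$ gives $d_1^\downarrow\le L$. For $\sigma<L$, Lemma 2.2 together with (3.4), (2.3) and (2.4) gives
$$\begin{aligned}\sum_i(d_i-\gamma\sigma)_+&\le2a\operatorname{tr}W_\sigma+\operatorname{tr}\big[W_\sigma^{-1}(S-\sigma I)_+^2\big]\\&\le\Big(2aw+\frac1w\Big)\sum_i(s_i-\sigma)_++\varepsilon qL .\end{aligned}$$
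Here $2aw=1/w=\gamma/2$. There are only finitely many pairings, so one of them occurs for a sequence of values $\varepsilon\to0$. This pairing satisfies
$$\sum_i(d_i-\gamma\sigma)_+\le\gamma\sum_i(s_i-\sigma)_+$$
for $0\le\sigma<L$, and also for $\sigma=L$, where both sides vanish. Taking $\sigma=s_l$, we find
$$\sum_{i=1}^ld_i^\downarrow\le l\gamma s_l+\gamma\sum_i(s_i-s_l)_+=\gamma\sum_{i=1}^ls_i .$$
The last assertion follows from Fan's theorem. ∎

## Section 4. Estimates with the Constant $\sqrt2$

In this section, the points $z_k$ are chosen at random. At each threshold there is a natural position for $z_k$, but this position varies with the threshold. The next lemma shows that one point can replace all of these positions, provided they vary slowly.

**Lemma 4.1.** Let $\delta$ be a profile with base point $0$. Let $r(\tau)$, $\tau\ge0$, be everywhere nonnegative or everywhere nonpositive, and suppose
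$$0\le|r(\tau')|-|r(\tau)|\le\tau-\tau',\qquad0\le\tau'\le\tau. \tag{4.1}$$
Then there is a point $z$ such that
$$c_\tau(z)\le|M_\tau\,\triangle\,J(r(\tau))|\qquad\text{for all }\tau\ge0, \tag{4.2}$$
where $\triangle$ denotes the symmetric difference.

*Proof:* After a reflection, we may assume $r\ge0$. Put $P_\tau=\{\delta>\tau\}$, $N_\tau=\{\delta<-\tau\}$ and $r_0=r(0)$. The right side of (4.2) is
$$b(\tau)=|M_\tau|+r(\tau)-2|P_\tau\cap[0,r(\tau)]| ,$$
while
$$c_\tau(r_0)=|M_\tau|+|N_\tau\cap[0,r_0]|-|P_\tau\cap[0,r_0]| .$$
If $z=r_0$ satisfies (4.2), we are done. Otherwise there is a $\tau$ with $c_\tau(r_0)>b(\tau)$. Since $r(\tau)\le r_0$, this implies
$$|N_\tau\cap[0,r_0]|+|P_\tau\cap[0,r(\tau)]|>r(\tau). \tag{4.3}$$
In particular, $\tau>0$.

Suppose there were points $x<x'$ in $[0,r_0]$ with $\delta(x)\ge0$ and $x'\in N_\tau$. By Lemma 2.1, $[0,r_0]$ would contain an interval of length $\tau$ outside $N_\tau\cup P_\tau$. The left side of (4.3) would then be at most $r_0-\tau\le r(\tau)$, which is impossible.

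Let $m$ be the infimum of the set consisting of $r_0$ and all $x\in[0,r_0]$ with $\delta(x)\ge0$. We have shown that $N_\tau\cap[0,r_0]\subset[0,m]$, and $\delta<0$ on $[0,m)$. If $r(\tau)\ge m$, the left side of (4.3) is at most $m+(r(\tau)-m)$, which is again impossible. Hence
$$r(\tau)<|N_\tau\cap[0,m]|\le m. \tag{4.4}$$

Now take $z=\sup\{x<0:\delta(x)\ge0\}$. Then $\delta(z)\ge0$, $z<0$, and $\delta<0$ on $(z,m)$. For every $\tau'\ge0$,
$$c_{\tau'}(z)=|M_{\tau'}|-|N_{\tau'}\cap[z,0]| .$$
If $r(\tau')\le m$, then $b(\tau')\ge|M_{\tau'}|\ge c_{\tau'}(z)$.

If $r(\tau')>m$, then $\tau'<\tau$. By Lemma 2.1, $(z,m)$ contains an interval of length $\tau-\tau'$ on which $-\tau<\delta<-\tau'$. Using (4.4) and (4.1), we get
$$|N_{\tau'}\cap[z,m]|\ge r(\tau)+\tau-\tau'\ge r(\tau').$$
Thus $c_{\tau'}(z)\le|M_{\tau'}|+m-r(\tau')$. On the other hand, $P_{\tau'}$ does not meet $[0,m)$, so $b(\tau')\ge|M_{\tau'}|+2m-r(\tau')$. Hence $z$ satisfies (4.2). ∎

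**Theorem 4.1.** Let $A$ be an $n\times n$ Hermitian matrix, and let $H$ be a subspace of dimension $p<n$. There is a probability distribution on the pairings such that
$$\mathbf E\sum_{i=1}^p\varphi(d_i)\le\sum_{i=1}^p\varphi(\sqrt2\,s_i)$$
for every nondecreasing convex function $\varphi:[0,\infty)\to\mathbb R$ with $\varphi(0)=0$.

*Proof:* Let $\varepsilon>0$, and put
$$W_\tau=(\sqrt2\,S-\tau I)_++\varepsilon I .$$
For $-1\le t\le1$, let $\nu_{k,\tau}(t)$ be the $k$-th smallest eigenvalue of $D+tW_\tau$. Let $J_{k,\tau}(t)$ be the interval between $\nu_{k,\tau}(0)$ and $\nu_{k,\tau}(t)$.

For $\tau'\le\tau$ we have $0\le W_{\tau'}-W_\tau\le(\tau-\tau')I$. Hence $r(\tau)=\nu_{k,\tau}(t)-\nu_{k,\tau}(0)$ has the sign of $t$ and satisfies (4.1). By Lemmas 4.1 and 2.2, for each $t$ there is a pairing such that
$$\sum_i(d_i-\tau)_+\le\sum_k|M_{k,\tau}\,\triangle\,J_{k,\tau}(t)|\qquad\text{for all }\tau\ge0. \tag{4.5}$$
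The set of $t$ for which a given pairing satisfies (4.5) is closed. Taking the first admissible pairing in a fixed list is therefore a measurable choice.

Let $t$ be uniformly distributed on $[-1,1]$. Fix $\tau$, and form $u_k$ with $W=W_\tau$. For almost every $x$, the probability that $x\in J_{k,\tau}(t)$ is $e(u_k(x))/2$. Thus
$$\mathbf E|M_{k,\tau}\,\triangle\,J_{k,\tau}(t)|=\mathbf E|J_{k,\tau}(t)|+\int_{M_{k,\tau}}\big(1-e(u_k)\big)\le\mathbf E|J_{k,\tau}(t)|+\int_{M_{k,\tau}}|u_k| .$$
We now use (2.3), (2.4), and the inequality $(s-\tau)_+\le(\sqrt2s-\tau)_+/\sqrt2$. They give
$$\begin{aligned}\mathbf E\sum_i(d_i-\tau)_+&\le\tfrac12\operatorname{tr}W_\tau+\operatorname{tr}\big[W_\tau^{-1}(S-\tau I)_+^2\big]\\&\le\sum_i(\sqrt2\,s_i-\tau)_++\tfrac12q\varepsilon .\end{aligned}$$

The distributions on a finite set form a compact set. Passing to a limit as $\varepsilon\to0$, we obtain one distribution for which the theorem holds with $\varphi(x)=(x-\tau)_+$, for all $\tau\ge0$. Every admissible $\varphi$ is an integral of these functions with respect to a positive measure on $[0,\infty)$, which completes the proof. ∎

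For two large classes of norms, the expectation can be removed.

**Theorem 4.2.** Let $A$ and $H$ be as above, and let $\Phi$ be a norm on $\mathbb R^p$ of one of the following kinds.

(a) An Orlicz norm, $\Phi(x)=\inf\{c>0:\sum\varphi(|x_i|/c)\le1\}$, where $\varphi\not\equiv0$ is as in Theorem 4.1.

(b) A Lorentz norm, $\Phi(x)=\big(\sum\omega_i(|x|_i^\downarrow)^r\big)^{1/r}$, where $1\le r<\infty$, $\omega_1\ge\dots\ge\omega_p\ge0$ and $\omega_1>0$.

Then there is a pairing, which may depend on $\Phi$, with
$$\Phi(d_1,\dots,d_p)\le\sqrt2\,\Phi(s_1,\dots,s_p).$$

*Proof:* We may assume $R\ne0$. In case (a), let $c=\Phi(s)$, and apply Theorem 4.1 to $\varphi(x/(\sqrt2c))$. Some pairing has $\sum\varphi(d_i/(\sqrt2c))\le1$, as required.

In case (b), fix $l$, put $\theta=(\sqrt2s_l)^r$, and apply Theorem 4.1 to $(x^r-\theta)_+$. This gives
$$\mathbf E\sum_{i=1}^l(d_i^\downarrow)^r\le l\theta+\mathbf E\sum_i(d_i^r-\theta)_+\le\sum_{i=1}^l(\sqrt2s_i)^r .$$
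Multiply by $\omega_l-\omega_{l+1}$, where $\omega_{p+1}=0$, and sum over $l$. We obtain $\mathbf E\,\Phi(d)^r\le(\sqrt2\,\Phi(s))^r$, so some pairing satisfies the bound. ∎

These classes include the Schatten norms and the Ky Fan norms. Both contain the trace norm. Our last result therefore shows that no constant below $\sqrt2$ is valid throughout either class, or in Theorem 4.1, or in (3.6).

**Theorem 4.3.** For each $p$ there are a real symmetric matrix of order $p+1$ and a subspace of dimension $p$, with $R\ne0$, such that every pairing satisfies
$$\sum_id_i\ge\sqrt{\frac{2p}{p+1}}\,\sum_is_i .$$

*Proof:* Let the $\lambda_j$ be $-p,-p+2,\dots,p$, and let the $\mu_i$ be $-p+1,-p+3,\dots,p-1$. The two lists interlace strictly, and each has sum zero. Hence there are positive numbers $\beta_i$ with
$$\frac{\prod_j(x-\lambda_j)}{\prod_i(x-\mu_i)}=x-\sum_{i=1}^p\frac{\beta_i^2}{x-\mu_i}.$$
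Take $B=\operatorname{diag}(\mu_i)$, $C=(\beta_1,\dots,\beta_p)$ and $D=0$. The displayed identity says that $A$ has eigenvalues $\lambda_j$. The residual has rank one, and
$$2s_1^2=\operatorname{tr}A^2-\operatorname{tr}B^2=\frac{p(p+1)(p+2)}3-\frac{(p-1)p(p+1)}3=p(p+1).$$
Each $\mu_i$ is at distance 1 from the spectrum of $A$. Every pairing therefore has
$$\sum_id_i\ge p=\sqrt{\frac{2p}{p+1}}\,s_1 .\qquad∎$$
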